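# A Short Proof of the Convergence Rate of Nested Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested kernel quadrature estimates a nested expectation by feeding one regularized quadrature rule into another. Its convergence rate, the main theorem on integration in Chen (2026), was derived from the learning theory of kernel ridge regression. We give a short, self-contained proof. Each rule is controlled by one scalar, whose moments we bound by replacing the random nodes, one at a time, by deterministic multiples of the covariance operator. The two stages then combine by the Cauchy–Schwarz inequality. No matrix concentration, eigenvalue estimate or sampling inequality is used. The proof needs fewer assumptions, and with smaller regularizers it removes the logarithmic factors from the rate.

## 1 Introduction

Experimental design and lookahead optimization both require averaging a nonlinear function of a conditional mean. The quantity to be computed is the nested expectation

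$$
I:=\mathbb E_{\theta\sim\mathbb Q}\Big[f\big(\mathbb E_{X\sim\mathbb P_\theta}[g(X,\theta)]\big)\Big].
$$

To reach accuracy $\Delta$, nested Monte Carlo spends $\mathcal O(\Delta^{-3})$ or $\mathcal O(\Delta^{-4})$ evaluations of $g$ (Rainforth et al., 2018), and multilevel Monte Carlo spends $\mathcal O(\Delta^{-2})$ (Giles, 2018). Chen, Naslidnyk and Briol (2025) introduced *nested kernel quadrature* (NKQ). They proved that it costs $\Delta^{-d_{\mathcal X}/s_{\mathcal X}-d_\Theta/s_\Theta}$ up to logarithms, where $d$ and $s$ denote dimension and smoothness in each variable. This result is Theorem 3.1 of Chen (2026).

Their proof, the only one we know, treats both stages as kernel ridge regression. It invokes the bounds of Fischer and Steinwart (2020), which rest on operator concentration, and checks their hypotheses through entropy numbers and interpolation spaces. The second regression targets the *mean of the first-stage estimator*, so the smoothness of that estimator and the moments of its noise must also be established.

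Other tools exist for a single integral. Sampling inequalities bound the error through the geometry of the nodes (Wendland and Rieger, 2005; Bandoni et al., 2026). By a finer geometric argument, Krieg and Sonnleitner (2020) showed that uniform random nodes with optimal weights lose no logarithm; see also Mahsereci and Karvonen (2026, Theorem 5.7). Closest to our approach, Mourtada and Rosasco (2022) analyse ridge regression with the Sherman–Morrison formula in place of matrix concentration. For $n$ samples and regularizer $\lambda$, their bounds lose powers of $1+\mathcal O(1/(n\lambda))$, whereas NKQ operates with $n\lambda\to0$.

We handle this regime by applying the Sherman–Morrison formula once per node. Each node is exchanged for a deterministic term, and the terms already inserted make the next exchange more favourable. Section 2 recalls the estimator and Section 3 states the result. The proof is in Appendices A and B, and Appendix C proves the three classical Sobolev facts that it uses.

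## 2 Nested Kernel Quadrature

**Notation.** Let $D=[0,1]^d$ and let $s>d/2$ be real. We write $\|\cdot\|_{s,2}$ for the norm of the Sobolev space $W_2^s(D)$, whose elements are taken to be continuous. A *Sobolev kernel of smoothness $s$* is a kernel whose reproducing kernel Hilbert space (RKHS) is $W_2^s(D)$ with an equivalent norm. The symbol $\lesssim$ hides a constant factor.

**Kernel quadrature.** Given a kernel $k$, a distribution $\mathbb P$, nodes $x_{1:n}$ and $\lambda>0$, the kernel quadrature (KQ) weights are

$$
w:=\big(k(x_{1:n},x_{1:n})+n\lambda\,\mathrm{Id}\big)^{-1}m(x_{1:n}),\qquad m:=\int k(x,\cdot)\,\mathrm d\mathbb P(x). \tag{1}
$$

Put $J(\theta):=\mathbb E_{X\sim\mathbb P_\theta}[g(X,\theta)]$ and $F:=f\circ J$, so that $I=\int F\,\mathrm d\mathbb Q$. Draw $\theta_{1:T}$ i.i.d. from $\mathbb Q$. Given $\theta_{1:T}$, draw $x^{(t)}_{1:N}$ i.i.d. from $\mathbb P_{\theta_t}$ for each $t$.

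**Stage I.** With $w^{(t)}$ the weights (1) for $(k_{\mathcal X},\mathbb P_{\theta_t},x^{(t)}_{1:N},\lambda_{\mathcal X})$, set

$$
\hat J_t:=\sum_{i=1}^N w_i^{(t)}g(x_i^{(t)},\theta_t).
$$

**Stage II.** With $w^\Theta$ the weights (1) for $(k_\Theta,\mathbb Q,\theta_{1:T},\lambda_\Theta)$, set

$$
\hat I_{\mathrm{NKQ}}:=\sum_{t=1}^T w_t^\Theta f(\hat J_t).
$$

## 3 Theoretical Results

**Theorem 1.** *Let $\mathcal X=[0,1]^{d_{\mathcal X}}$ and $\Theta=[0,1]^{d_\Theta}$, and let $k_{\mathcal X},k_\Theta$ be Sobolev kernels of smoothness $s_{\mathcal X}>d_{\mathcal X}/2$ and $s_\Theta>d_\Theta/2$. Let $\mathbb Q$ and $\mathbb P_\theta$ have densities $q$ and $p_\theta$. Assume that, for some positive constants $G,S_1,\dots,S_4$ and all $x\in\mathcal X$, $\theta\in\Theta$:*

1. *$q(\theta)\ge G$ and $p_\theta(x)\ge G$;*
2. *$\|g(\cdot,\theta)\|_{s_{\mathcal X},2}\le S_1$;*
3. *$\|g(x,\cdot)\|_{s_\Theta,2}\le S_2$ and $\|\theta\mapsto p_\theta(x)\|_{s_\Theta,2}\le S_3$;*
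4. *the derivatives of $f$ of orders $1,\dots,\lfloor s_\Theta\rfloor+1$ are bounded by $S_4$.*

*Then the following hold, with constants $C,C_1,C_2$ independent of $N,T,\tau$.*

*(a) For all $N,T\ge1$, $\tau\ge1$ and $\lambda_{\mathcal X},\lambda_\Theta>0$, with $C$ also independent of the regularizers,*

$$
\big(\mathbb E|I-\hat I_{\mathrm{NKQ}}|^{2\tau}\big)^{1/\tau}\le C\,\varepsilon_\Theta\Big(1+\frac{\varepsilon_{\mathcal X}}{\lambda_\Theta}\Big), \tag{2}
$$

*where $\varepsilon_{\mathcal X}:=\lambda_{\mathcal X}+(\tau/N)^{2s_{\mathcal X}/d_{\mathcal X}}$ and $\varepsilon_\Theta:=\lambda_\Theta+(\tau/T)^{2s_\Theta/d_\Theta}$.*

*(b) Take $\lambda_{\mathcal X}\asymp N^{-\frac{2s_{\mathcal X}}{d_{\mathcal X}}}(\log N)^{\frac{2s_{\mathcal X}+2}{d_{\mathcal X}}}$ and $\lambda_\Theta\asymp T^{-\frac{2s_\Theta}{d_\Theta}}(\log T)^{\frac{2s_\Theta+2}{d_\Theta}}$. For $\tau\ge1$, let $N_0:=\lceil\exp(\tau^{s_{\mathcal X}/(s_{\mathcal X}+1)})\rceil$ and $T_0:=\lceil\exp(\tau^{s_\Theta/(s_\Theta+1)})\rceil$. If $N>N_0$ and $T>T_0$, then with probability at least $1-e^{-\tau}$,*

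$$
|I-\hat I_{\mathrm{NKQ}}|\le C_1N^{-\frac{s_{\mathcal X}}{d_{\mathcal X}}}(\log N)^{\frac{s_{\mathcal X}+1}{d_{\mathcal X}}}+C_2T^{-\frac{s_\Theta}{d_\Theta}}(\log T)^{\frac{s_\Theta+1}{d_\Theta}}. \tag{3}
$$

Part (b) contains Theorem 3.1 of Chen (2026). Under stronger assumptions, that theorem asserts (3) with the right side multiplied by $\tau$, and with probability $1-8e^{-\tau}$. This follows from (b) when $\tau\ge1$ and is vacuous when $\tau<1$.

Taking $\tau=1$ in part (a) gives a rate without logarithms.

**Corollary 2.** *Under the assumptions of Theorem 1, let $\lambda_{\mathcal X}=N^{-2s_{\mathcal X}/d_{\mathcal X}}$ and $\lambda_\Theta=T^{-2s_\Theta/d_\Theta}$. The root mean squared error of NKQ is then $\mathcal O(N^{-s_{\mathcal X}/d_{\mathcal X}}+T^{-s_\Theta/d_\Theta})$. It can be brought below $\Delta$ with $NT=\mathcal O(\Delta^{-d_{\mathcal X}/s_{\mathcal X}-d_\Theta/s_\Theta})$ evaluations of $g$.*

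The proof attaches to each KQ rule the number

$$
V=\mathrm{MMD}^2\Big(\sum_i w_i\delta_{x_i},\mathbb P\Big)+n\lambda\|w\|_2^2,
$$

where MMD is the maximum mean discrepancy. Its first term controls the integration error, and its second controls the effect of errors in the function values (Lemma A.1). One moment bound on $V$ (Proposition A.3) therefore serves both stages.

**Remark 3 (Assumptions).** The original theorem also asks for upper bounds on the densities, bounds on mixed derivatives of $g$, and $S_3\le1$. None of these is used here. The last is a severe restriction. Whenever $\|\cdot\|_{s_\Theta,2}$ dominates the $L_2$ norm, we have $\iint(p_\theta(x)-1)^2\,\mathrm d\theta\,\mathrm dx\le S_3^2-1$. So $S_3\le1$ forces $\mathbb P_\theta$ to be uniform for almost every $\theta$.

**Remark 4 (The thresholds depend on $\tau$).** The original statement leaves this dependence implicit. Its proof requires $N>A_{\lambda,\tau}$ for a quantity $A_{\lambda,\tau}$ of order $\tau N(\log N)^{-1/s_{\mathcal X}}$, and likewise for $T$. It thus covers $\tau\lesssim(\log N)^{1/s_{\mathcal X}}$, while our proof of (b) covers $\tau\le(\log N)^{1+1/s_{\mathcal X}}$.

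Some dependence is unavoidable, even with the extra factor $\tau$. Take an integer $s_\Theta>d_\Theta$, uniform distributions, $f=\sin$ and $g(x,\theta)=\varphi(\theta)$. Here $\varphi:\Theta\to[0,1]$ is smooth, vanishes on half of the cube, and is not identically zero. With probability at least $2^{-T}$, every $\theta_t$ falls in that half, and the error equals $I>0$. For $\tau=T+3$ we have $8e^{-\tau}<2^{-T}$. Yet $\tau$ times the right side of (3) tends to zero as $N\to\infty$ and then $T\to\infty$.

**Remark 5 (Sources of the ideas).** The number $V$ is the posterior variance of Bayesian quadrature with noise variance $n\lambda$, and Lemma A.1 is its familiar worst-case interpretation (see Kanagawa et al., 2018). Bach (2017) already controlled error and weights together in this way, using operator concentration.

Exchanging summands one at a time is the method of Lindeberg (1922), which El Karoui and Kösters (2011) applied to regularized sample covariances. Tracking a resolvent potential through rank-one updates is the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). Sollich and Halees (2002) averaged the same update to approximate Gaussian process learning curves. What we add is the one-sided moment comparison in Lemma A.2, its iteration against a Sobolev inequality, and the application to NKQ.

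## 4 Conclusion

The convergence rate of NKQ follows from a rank-one update formula, elementary inequalities and basic Sobolev calculus. In particular, the first-stage estimator need not be smooth in $\theta$, and its errors need not be centred or independent across $t$. We have not addressed lower bounds for the nested problem.

## Appendix A: Regularized Kernel Quadrature

Fix a Sobolev kernel $k$ of smoothness $s>d/2$ on $D=[0,1]^d$, with RKHS $\mathcal H$, and a distribution $\mathbb P$ with density at least $G$. Write $r:=2s/d>1$, $k_x:=k(x,\cdot)$ and $(k_x\otimes k_x)h:=h(x)k_x$. The mean embedding $m$ and the covariance operator $\Sigma:=\int k_x\otimes k_x\,\mathrm d\mathbb P(x)$ satisfy

$$
\langle m,h\rangle=\int h\,\mathrm d\mathbb P,\qquad \langle h,\Sigma h\rangle=\int h^2\,\mathrm d\mathbb P .
$$

We use the Sobolev embedding in the following form, proved in Lemma C.1(a). There is $\kappa\ge1$, depending only on $k$ and $G$, such that

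$$
\|h\|_\infty^2\le\kappa(1+b)^{1-r}\big\langle h,(\mathrm{Id}+b^r\Sigma)h\big\rangle\qquad\text{for all }h\in\mathcal H,\ b\ge0. \tag{4}
$$

For a bounded self-adjoint operator $A\succeq\mathrm{Id}$ on $\mathcal H$, define

$$
v(A):=\langle m,A^{-1}m\rangle=\max_{h\in\mathcal H}\big\{2\langle m,h\rangle-\langle h,Ah\rangle\big\}. \tag{5}
$$

The equality follows by completing the square. Also $v(A)>0$, since $\langle m,1\rangle=1$ shows that $m\ne0$. Given nodes $x_{1:n}$ and $\lambda>0$, put

$$
A_0:=\mathrm{Id}+\frac1{n\lambda}\sum_{i=1}^nk_{x_i}\otimes k_{x_i},\qquad V:=v(A_0).
$$

**Lemma A.1 (Quadrature with inexact values).** *For all $h\in\mathcal H$ and $y\in\mathbb R^n$, the weights (1) satisfy*

$$
\Big|\int h\,\mathrm d\mathbb P-\sum_{i=1}^nw_iy_i\Big|^2\le V\Big(\|h\|_{\mathcal H}^2+\frac1{n\lambda}\sum_{i=1}^n\big(h(x_i)-y_i\big)^2\Big).
$$

*Proof.* Let $\rho:=m-\sum_iw_ik_{x_i}$. Equation (1) says that $\rho(x_i)=n\lambda w_i$. Hence $A_0\rho=m$, and $V=\langle\rho,A_0\rho\rangle=\|\rho\|_{\mathcal H}^2+n\lambda\|w\|_2^2$. Now apply Cauchy–Schwarz to

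$$
\int h\,\mathrm d\mathbb P-\sum_iw_iy_i=\langle\rho,h\rangle+\sum_iw_i\big(h(x_i)-y_i\big).\qquad\blacksquare
$$

**Lemma A.2 (Replacing one node).** *Let $A\succeq\mathrm{Id}$ be bounded and self-adjoint, with $\|h\|_\infty^2\le L\langle h,Ah\rangle$ for all $h\in\mathcal H$. Let $a>0$, $\tau\ge1$ and $c\ge0$ satisfy $c(a+2\tau L)\le1$. Then*

$$
\mathbb E_{X\sim\mathbb P}\big[v(A+a^{-1}k_X\otimes k_X)^\tau\big]\le v(A+c\Sigma)^\tau .
$$

*Proof.* Let $u:=A^{-1}m$ and $z(x):=u(x)^2/v(A)$. The hypothesis, applied to $h=u$ and to $h=A^{-1}k_x$, gives $z(x)\le L$ and $\langle k_x,A^{-1}k_x\rangle\le L$. By the Sherman–Morrison formula,

$$
\frac{v(A+a^{-1}k_x\otimes k_x)}{v(A)}=1-\frac{z(x)}{a+\langle k_x,A^{-1}k_x\rangle}\le1-\frac{z(x)}{a+L}.
$$

We have $(1-y)^\tau\le e^{-\tau y}\le(1+\tau y)^{-1}$ for $y\in[0,1]$, and $L+\tau z\le2\tau L$. Therefore

$$
\Big(1-\frac z{a+L}\Big)^\tau\le1-\frac{\tau z}{a+L+\tau z}\le1-\tau cz .
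$$

Take expectations and use Bernoulli's inequality, noting that $c\,\mathbb Ez(X)\le cL\le1$:

$$
\mathbb E\big[v(A+a^{-1}k_X\otimes k_X)^\tau\big]\le v(A)^\tau\big(1-\tau c\,\mathbb Ez(X)\big)\le\Big(v(A)\big(1-c\,\mathbb Ez(X)\big)\Big)^\tau .
$$

Finally, $v(A)(1-c\,\mathbb Ez(X))=2\langle m,u\rangle-\langle u,(A+c\Sigma)u\rangle\le v(A+c\Sigma)$ by (5). $\blacksquare$

**Proposition A.3 (Moments of $V$).** *If $x_{1:n}$ are i.i.d. from $\mathbb P$, then for all $n\ge1$, $\lambda>0$ and $\tau\ge1$,*

$$
(\mathbb EV^\tau)^{1/\tau}\le\varepsilon:=2r\lambda+(4\kappa r\tau/n)^r .
$$

*Proof.* Define $\eta>0$ by $(n\eta)^r=1/\varepsilon$, so that $\eta\le1/(4\kappa r\tau)\le1$. For $0\le j\le n$, let

$$
A_j:=\mathrm{Id}+(j\eta)^r\Sigma+\frac1{n\lambda}\sum_{i>j}k_{x_i}\otimes k_{x_i}.
$$

We claim that $\mathbb E\,v(A_j)^\tau\le\mathbb E\,v(A_{j+1})^\tau$ for $j<n$. Condition on all nodes other than $x_{j+1}$, and let $A$ be $A_j$ with the term $i=j+1$ removed. Then

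$$
A_j=A+a^{-1}k_{x_{j+1}}\otimes k_{x_{j+1}},\qquad A_{j+1}=A+c\Sigma,
$$

where $a:=n\lambda$ and

$$
c:=((j+1)\eta)^r-(j\eta)^r\le r\eta\,((j+1)\eta)^{r-1}.
$$

Since $A\succeq\mathrm{Id}+(j\eta)^r\Sigma$, inequality (4) allows $L:=\kappa(1+j\eta)^{1-r}$ in Lemma A.2. The number $(j+1)\eta$ is at most $n\eta$ and at most $1+j\eta$. These two bounds give, respectively,

$$
ca\le r\lambda(n\eta)^r=\frac{r\lambda}{\varepsilon}\le\frac12,\qquad 2\tau Lc\le2\kappa r\tau\eta\le\frac12 .
$$

So Lemma A.2 applies and proves the claim.

It follows that $\mathbb EV^\tau\le v(A_n)^\tau$, where $A_n=\mathrm{Id}+\Sigma/\varepsilon$ is deterministic. By (5),

$$
v(A_n)\le\sup_{h\in\mathcal H}\int\big(2h-h^2/\varepsilon\big)\,\mathrm d\mathbb P\le\varepsilon .\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 1

Let $V_t$ and $V_\Theta$ be the values of $V$ for the $t$-th Stage I rule and for the Stage II rule. Hidden constants do not depend on $N,T,\tau,\lambda_{\mathcal X},\lambda_\Theta$ or the nodes.

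**Stage I error.** Apply Lemma A.1 to $h=g(\cdot,\theta_t)$ with its exact values. By Assumptions 4 and 2,

$$
|F(\theta_t)-f(\hat J_t)|^2\le S_4^2\,|J(\theta_t)-\hat J_t|^2\lesssim V_t. \tag{6}
$$

**Stage II error.** By Assumption 3 and Lemma C.1(b), the functions $\theta\mapsto g(x,\theta)p_\theta(x)$ are bounded in $W_2^{s_\Theta}(\Theta)$, uniformly in $x$. Their Bochner integral over $x$ lies in the same space, and it equals $J$ because point evaluations are continuous. By Assumption 4 and Lemma C.1(c), $F=f\circ J$ lies there too.

We may therefore apply Lemma A.1 with $h=F$ and $y_t=f(\hat J_t)$. With (6), this gives

$$
|I-\hat I_{\mathrm{NKQ}}|^2\lesssim V_\Theta\Big(1+\frac1{T\lambda_\Theta}\sum_{t=1}^TV_t\Big). \tag{7}
$$

**Combining the two stages.** Condition on $\theta_{1:T}$, which fixes $V_\Theta$. By Assumption 1, a single constant $\kappa$ serves for every $\mathbb P_\theta$. Proposition A.3 then gives $\mathbb E[V_t^\tau\mid\theta_{1:T}]^{1/\tau}\lesssim\varepsilon_{\mathcal X}$. By (7) and Minkowski's inequality,

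$$
\mathbb E\big[|I-\hat I_{\mathrm{NKQ}}|^{2\tau}\,\big|\,\theta_{1:T}\big]^{1/\tau}\lesssim V_\Theta\,(1+\varepsilon_{\mathcal X}/\lambda_\Theta).
$$

Proposition A.3 also gives $(\mathbb EV_\Theta^\tau)^{1/\tau}\lesssim\varepsilon_\Theta$, and part (a) follows.

For part (b), $N>N_0$ implies $\tau\le(\log N)^{(s_{\mathcal X}+1)/s_{\mathcal X}}$, so $\varepsilon_{\mathcal X}\lesssim\lambda_{\mathcal X}$. Likewise $\varepsilon_\Theta\lesssim\lambda_\Theta$. The right side of (2) is thus at most $C'(\lambda_{\mathcal X}+\lambda_\Theta)$, with $C'$ independent of $N,T,\tau$. By Markov's inequality,

$$
\Pr\Big(|I-\hat I_{\mathrm{NKQ}}|^2>e\,C'(\lambda_{\mathcal X}+\lambda_\Theta)\Big)\le e^{-\tau}.
$$

Taking square roots gives (3). $\blacksquare$

## Appendix C: Further Background and Auxiliary Lemmas

The three facts below are classical, and the original proof also relies on the Sobolev embedding, product and composition rules. We prove them so that all real $s>d/2$ are explicitly covered. The argument for (c) combines the estimate of Moser (1966) with nonlinear interpolation in the manner of Peetre (1970).

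We quote one theorem. There is a linear extension operator $E$, with $(Eh)|_D=h$, that is bounded from $W_2^\sigma(D)$ to $W_2^\sigma(\mathbb R^d)$ for every $\sigma\ge0$. For integer $\sigma$ this is Stein (1970, Chapter VI, Theorem 5), and the other orders follow by interpolation. On $\mathbb R^d$, the squared Sobolev norm of $u$ is equivalent to $\int(1+|\xi|^{2\sigma})|\hat u(\xi)|^2\,\mathrm d\xi$.

**Lemma C.1.** *Let $s>d/2$.*

*(a) Inequality (4) holds.*

*(b) $\|h_1h_2\|_{s,2}\lesssim\|h_1\|_{s,2}\|h_2\|_{s,2}$ for all $h_1,h_2\in W_2^s(D)$.*

*(c) If $h\in W_2^s(D)$ and $f$ has bounded derivatives of orders $1,\dots,\ell$, where $\ell:=\lfloor s\rfloor+1$, then $f\circ h\in W_2^s(D)$.*

*Proof.* (a) Let $u:=Eh$. Fourier inversion, Cauchy–Schwarz and a change of scale give

$$
\begin{aligned}
\|h\|_\infty^2\lesssim\|\hat u\|_{L_1}^2&\le\int\frac{\mathrm d\xi}{1+b^r+|\xi|^{2s}}\int\big(1+b^r+|\xi|^{2s}\big)|\hat u|^2\,\mathrm d\xi\\
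&\lesssim(1+b^r)^{1/r-1}\big(\|h\|_{\mathcal H}^2+b^r\|h\|_{L_2(D)}^2\big).
\end{aligned}
$$

Now use $(1+b^r)^{1/r}\ge(1+b)/2$ and $\|h\|_{L_2(D)}^2\le G^{-1}\langle h,\Sigma h\rangle$. The case $b=0$ also shows that $\|\hat u\|_{L_1}\lesssim\|h\|_{s,2}$.

(b) Let $u_i:=Eh_i$. The bound $|\xi_1+\xi_2|^s\lesssim|\xi_1|^s+|\xi_2|^s$ and Young's convolution inequality give

$$
\|u_1u_2\|_{s,2}\lesssim\|u_1\|_{s,2}\|\hat u_2\|_{L_1}+\|\hat u_1\|_{L_1}\|u_2\|_{s,2}\lesssim\|h_1\|_{s,2}\|h_2\|_{s,2}.
$$

(c) Subtracting a constant, assume that $f(0)=0$. Let $u:=Eh$, so that $f(u)\in L_2(\mathbb R^d)$. For $R>0$, define a smooth real function $u_R$ by $\hat u_R:=\hat u\,\mathbf 1_{|\xi|\le R}$. Hidden constants may now depend on $f$ and $u$, but not on $R$.

Each derivative of $f(u_R)$ of order $\ell$ is a finite sum of terms $f^{(j)}(u_R)\prod_{i=1}^j\partial^{\beta_i}u_R$, with $1\le j\le\ell$ and $\sum_i|\beta_i|=\ell$. Since $\prod_i|\xi_i|^{|\beta_i|}\le\sum_i|\xi_i|^\ell$, Young's inequality bounds the $L_2$ norm of such a term by a constant times $\|\hat u\|_{L_1}^{j-1}\,\||\xi|^\ell\hat u_R\|_{L_2}$. Also $|f(u)-f(u_R)|\lesssim|u-u_R|$. By Plancherel's theorem,

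$$
\int_{|\xi|>R}|\widehat{f(u)}|^2\,\mathrm d\xi\lesssim\|u-u_R\|_{L_2}^2+R^{-2\ell}\big\||\xi|^\ell\hat u_R\big\|_{L_2}^2\lesssim\int\min\{1,|\xi|/R\}^{2\ell}\,|\hat u|^2\,\mathrm d\xi .
$$

Multiply by $R^{2s-1}$ and integrate over $R>0$. Since $0<s<\ell$, we obtain

$$
\int|\xi|^{2s}|\widehat{f(u)}|^2\,\mathrm d\xi\lesssim\int|\xi|^{2s}|\hat u|^2\,\mathrm d\xi<\infty .
$$

Restricting to $D$ finishes the proof. $\blacksquare$
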